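\documentclass[11pt,a4paper]{article}
\usepackage{enumerate,paralist}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{framed,fullpage,float}

\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tab}{\hspace*{4mm}}
\newenvironment{pseudocode}[2]{%
\par\vspace{2mm}\noindent\textbf{Procedure} {\it #1}(#2)
\begin{compactenum}[1.]}{\end{compactenum}\vspace{2mm}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{\Large A Universally Optimal Flow Decomposition Algorithm\\ for Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every acyclic network $G$ with $n$ vertices and $m$ arcs, the time needed to decompose a real-valued flow into implicitly represented paths. It is $\Theta(m+\log\Vol(G))$, where $\Vol(G)$ is the normalized volume of the flow polytope of $G$. The upper bound is attained by one deterministic algorithm that only adds, subtracts and compares flow values. The lower bound holds for every algorithm that selects its paths by yes/no tests on the input. The tests may be arbitrary, and the algorithm may be randomized, tailored to $G$, and free to return any decomposition.

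Over simple acyclic networks the worst case is $\Theta(m\log(n^2/m))$, and the same is true of finding a blocking flow together with its paths. In this model, therefore, no data structure can remove the logarithmic factor that dynamic trees (Sleator \& Tarjan, 1983) incur on sparse networks. This answers a question of Mehta (2013) about constructing pseudoarcs that represent paths. On sparse networks, $\Omega(m\log n)$ tests are needed even if $2^{n^{1-\gamma}}$ paths are allowed and an $n^{-\gamma}$ fraction of the flow may be discarded, for any fixed $0<\gamma<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Every flow in an acyclic network is a sum of at most $m$ path flows \cite{ford62}. Computing such a sum is one of the basic operations of network flow theory. The usual method finds a path, subtracts its bottleneck value, and repeats, which takes $O(mn)$ time. Much less time suffices if the paths are stored implicitly. Galil and Naamad \cite{galil80} reached $O(m\log^2 n)$, and Sleator and Tarjan \cite{sleat83} reached $O(m\log n)$ with dynamic trees; both methods solve the more general blocking flow problem. Goldberg and Tarjan \cite{gold90} found the arc values of a blocking flow in $O(m\log(n^2/m))$ time.

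The same operation appears as \emph{capacity transfer} in Orlin's $O(mn)$-time max-flow algorithm \cite{orlin13}, where each path becomes a single \emph{pseudoarc} of a compact network. Mehta \cite{mehta13} uses it in every phase of a push-relabel algorithm. That paper closes by raising the problem of eliminating the logarithmic factor from this step, and suggests that a new data structure would be required. We take this question from \cite{mehta13}, but use none of its results.

The known lower bounds do not settle the matter. P\v{a}tra\c{s}cu and Demaine \cite{pat06} show that dynamic trees need logarithmic time per operation, but a flow algorithm chooses its own operations and need not use dynamic trees at all. Itai and Shiloach \cite{itai79} reduce sorting to the uppermost-path method for planar networks, but this concerns one rule for choosing paths. A flow usually has a great many decompositions, and an algorithm may return whichever is easiest to find.

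\paragraph*{Our contribution}
We show that the cost of flow decomposition is governed by a classical invariant of the network, the normalized volume $\Vol(G)$ of its flow polytope. Our algorithm takes $O(m+\log\Vol(G))$ time. Every algorithm that selects its paths by yes/no tests takes $\Omega(m+\log\Vol(G))$ time on the same network, on all but an exponentially small fraction of the flows. Our algorithm is thus \emph{universally optimal}, in the sense in which Dijkstra's algorithm with a suitable heap is universally optimal for ordering vertices by distance \cite{haeup24}.

For example, if $G$ is an out-tree glued along its leaves to an in-tree, then $\Vol(G)=1$. If $G$ is a chain of $k$ pairs of parallel arcs, the flow polytope is a cube and $\Vol(G)=k!$. For suitably embedded planar networks, $\Vol(G)$ counts the linear extensions of a partial order \cite{mesz19}. The bound is therefore an analogue for flows of the bound for sorting under partial information \cite{kahn95}.

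The lower bound has two restrictions. First, like the sorting bound, it does not cover word-RAM algorithms that use the digits of the input as addresses. Second, it concerns algorithms that determine paths, in however compressed a form. It does not apply to computing only the arc values of a flow, or only the endpoints of its paths.

\paragraph*{Our approach}
Both bounds go through one quantity. For a positive flow $x$, let $H(x)$ be the sum of $\log x(a)$ over the arcs outside a maximum spanning tree. We show that $\log\Vol(G)$ is, up to $O(m)$, the largest value of $H$ on flows of value $m$. Estimates of volume from an analytic center, of which this is an instance, are known for general polyhedra \cite{barv24}; we give a short direct proof of the form we need.

The algorithm computes the coherent, or noncrossing, decomposition of Danilov, Karzanov and Koshevoy \cite{dkk12}, and encodes its paths by an integral flow (compare \cite{mesz19}). It moves lists of path weights through the network in topological order, much as C\'aceres \cite{cac23} does with mergeable dictionaries. We keep the lists in finger trees, which also appear in \cite{gold90}. The new part is the analysis. If $x(a)$ is the number of output paths on arc $a$, then $x$ is itself a flow of value at most $m$. The cost of all list operations can then be charged to $H$, and hence to the volume.

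For the lower bound, we show that a small set of paths can decompose only about a $\Vol(G)^{-1/2}$ fraction of all flows. For the cube and $k+1$ paths, this is the classical Hadamard bound on the size of a triangulation (see \cite{haiman91}). For general networks we find one Euclidean norm in which all paths are short. We then apply Maurey's sampling argument \cite{pisier81}, as is done in bounding the volume of polytopes with few vertices \cite{carl88}; see also \cite{barany88}.

\paragraph*{Major Results}
All networks below are acyclic, and all lower bounds are in the model of Section \ref{sec:model}.
\begin{enumerate}[(1)]
\item A flow can be decomposed into at most $m-n+2$ paths in $O(m+\log\Vol(G))$ time. Arbitrary new amounts on these paths can be converted back to arc values in the same time (Theorem \ref{thm:upper}).
\item On every network, every algorithm needs $\Omega(m+\log\Vol(G))$ expected time, even for integral flows of value at most $m^2$ (Theorem \ref{thm:universal}).
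\item Over simple networks, the worst-case cost is $\Theta(m\log(n^2/m))$, both for decomposing a flow and for finding a blocking flow as a set of paths (Theorem \ref{thm:worst} and Corollary \ref{cor:block}).
\end{enumerate}

\section{Preliminaries}

\subsection{Definitions}

A \emph{network} is an acyclic directed graph $G=(V,A)$ with $n$ vertices, $m\ge1$ arcs, a source $s$ and a sink $t$. A \emph{path} always means a directed path from $s$ to $t$. We assume that every vertex and arc lies on a path, since the others carry no flow. Parallel arcs are allowed, and a network without them is \emph{simple}. Logarithms are to base 2.

For $z\in\R^A$ and $v\notin\{s,t\}$, let $\partial z(v)$ be the total of $z$ entering $v$ minus the total leaving $v$. A \emph{signed flow} is a vector with $\partial z=0$, and a \emph{flow} is a nonnegative signed flow. The \emph{value} $|f|$ of a flow is the total leaving $s$. Let $\chi_P$ be the incidence vector of a path $P$. A \emph{decomposition} of $f$ is an expression $f=\sum_i\lambda_i\chi_{P_i}$ with $\lambda_i\ge0$. Every flow has one, and $\sum_i\lambda_i=|f|$. In particular $f(a)\le|f|$ for all $a\in A$. Several sources and sinks are handled by joining them to a new source and a new sink; the endpoints of a pseudoarc are then given by the first and last arcs of its path.

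Let $\hat G$ be the undirected multigraph obtained from $G$ by identifying $s$ with $t$. A \emph{tree} means a spanning tree of $\hat G$. The matrix of $\partial$ has $n-2$ rows. Its square submatrix on a set of $n-2$ arcs has determinant $\pm1$ if the arcs form a tree, and $0$ otherwise. Hence, for any tree $T$, the values on the
\[ d=m-n+2 \]
arcs outside $T$ are coordinates for the space of signed flows, and a signed flow is integral exactly when its coordinates are. Changing $T$ is therefore a coordinate change of determinant $\pm1$, so volume in these coordinates does not depend on $T$. We define
\[ \F=\{f : f\text{ is a flow and }|f|\le1\},\qquad \Vol(G)=d!\cdot\operatorname{volume}(\F). \]
The set $\F$ is the pyramid over the \emph{flow polytope} $\{f:|f|=1\}$, and $\Vol(G)$ is the usual normalized volume of that polytope. It is a positive integer.

\subsection{The Model of Computation}\label{sec:model}

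Our algorithm applies only additions, subtractions and comparisons to flow values. The lower bound allows much more. An algorithm may apply any Borel operations to real numbers, may be designed for one network $G$, and may be randomized. We charge $m$ steps for reading the input, and impose two conditions.
\begin{compactenum}[\hspace{4mm}\bfseries M1:]
\item The input affects the discrete state (control, integers and pointers) only through \emph{tests}, that is, Borel predicates with a yes/no answer. Each test takes one step.
\item The final discrete state determines the output paths, in any encoding. Writing the weight of a path takes one step.
\end{compactenum}
Condition {\bf M1} holds for the comparison-addition model, for algebraic computation trees, and for the real RAM without conversion of reals to integers. Some condition like {\bf M2} is needed, since otherwise the input would count as an encoding of its own decomposition. The log of link and cut operations kept in \cite{mehta13} is one encoding that {\bf M2} permits.

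Once its random choices are fixed, such an algorithm is a binary decision tree with a set of paths at each leaf.

\subsection{Finger Trees and Zonotopes}

We use two published results. The first specializes the measured finger trees of Hinze and Paterson to the measure (length, total weight).

\begin{lem}[\cite{hinze06}]\label{lem:finger}
Lists of items with real weights can be maintained under the following operations, with amortized time bounds. Reading the length or total weight of a list, and adding or removing an item at either end, take $O(1)$ time. Concatenating two lists and splitting a list take $O(1+\log(1+k))$ time, where $k$ is the length of the shorter of the two pieces. A list may be split at a given position or, if its weights are positive, at the first item whose prefix sum reaches a given number.
\end{lem}

\begin{lem}[Volume of a zonotope, \cite{shep74}]\label{lem:zono}
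For $v_1,\dots,v_m\in\R^k$, the set $\{\sum_i\alpha_iv_i: 0\le\alpha_i\le1\}$ has volume $\sum_{|I|=k}|\det(v_i:i\in I)|$.
\end{lem}

\section{Central Flows}\label{sec:central}

For a flow $x$ that is positive on every arc, let $T_x$ be a tree maximizing $\prod_{a\in T}x(a)$, and put
\[ H(x)=\sum_{a\notin T_x}\log x(a). \]
Our first lemma shows that every such flow certifies a lower bound on the volume.

\begin{lem}[Volume Lemma]\label{lem:vol}
Every positive flow $x$ satisfies $H(x)\le\log\Vol(G)+m+3|x|$.
\end{lem}
\begin{proof}
Consider the box $B=\{z\in\R^A:0\le z\le x\}$. By Lemma \ref{lem:zono}, its image under the map $\partial$ has volume
\[ \sum_{T}\prod_{a\in T}x(a)\le 2^m\prod_{a\in T_x}x(a), \]
where the sum is over all trees. The map $z\mapsto(z|_{A\setminus T_x},\partial z)$ has determinant $\pm1$, and $B$ has volume $\prod_{a\in A}x(a)$. By Fubini's theorem, some fiber $B'=\{z\in B:\partial z=b\}$ has $d$-dimensional volume at least $2^{H(x)-m}$ in the coordinates outside $T_x$.

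Fix $z_0\in B'$. For every $z\in B'$, the vector $x+z-z_0$ is a signed flow lying between $0$ and $2x$. So a translate of $B'$ is contained in $2|x|\cdot\F$, and
\[ 2^{H(x)-m}\le\frac{(2|x|)^d}{d!}\Vol(G)\le e^{2|x|}\Vol(G)\le 2^{3|x|}\Vol(G).\qedhere \]
\end{proof}

We call a positive flow $x^*$ of value $m$ \emph{central} if
\begin{equation}\label{eq:central}
\sum_{a\in P}\frac1{x^*(a)}=1\quad\text{for every path }P.
\end{equation}
A central flow satisfies $1\le x^*(a)\le m$ for all $a$. Applying (\ref{eq:central}) to each path of a decomposition gives
\begin{equation}\label{eq:value}
\sum_{a\in A}\frac{f(a)}{x^*(a)}=|f|\quad\text{for every flow }f.
\end{equation}

\begin{lem}\label{lem:central}
A central flow $x^*$ exists, and every central flow satisfies
\[ \log\Vol(G)\le H(x^*)\le\log\Vol(G)+4m. \]
\end{lem}
\begin{proof}
Let $x^*$ maximize $\prod_a x(a)$ over the flows of value $m$. Every arc lies on a path, so $x^*$ is positive. For a path $P$, the vector $x^*+\theta(m\chi_P-x^*)$ is a flow of value $m$ whenever $|\theta|$ is small. The derivative of $\sum_a\ln x(a)$ along this line vanishes at $\theta=0$. That is, $m\sum_{a\in P}1/x^*(a)-m=0$, which is (\ref{eq:central}).

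Now let $x^*$ be any central flow, and use the coordinates outside $T_{x^*}$. By (\ref{eq:value}), $\F$ lies in the simplex $\{z\ge0:\sum_{a\notin T_{x^*}}z(a)/x^*(a)\le1\}$, whose volume is $2^{H(x^*)}/d!$. This gives the first inequality. The second is Lemma \ref{lem:vol}.
\end{proof}

Central flows are used only in the proofs. The algorithm computes neither $x^*$ nor $\Vol(G)$.

\section{Decomposing a Flow}\label{sec:alg}

A network is \emph{binary} if $s$ and $t$ are each incident to one arc, denoted $a_s$ and $a_t$, and every other vertex is incident to two or three arcs. In Appendix \ref{app:binary} we make any network binary in $O(m)$ time, preserving its flows, its paths, $d$ and $\Vol(G)$. In this section and the next, we assume this has been done.

A vertex of degree three is a \emph{merge} if two arcs enter it, and a \emph{split} if two arcs leave it. We call these two arcs its \emph{branches} $a_1,a_2$, in an arbitrary but fixed order, and we call the third arc its \emph{trunk} $a_0$. Every flow has $f(a_0)=f(a_1)+f(a_2)$.

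\subsection{Creating the Paths}

The procedure below gives each arc $a$ a list $L(a)$ of items whose weights are positive and sum to $f(a)$. Lists are moved from arc to arc and are never copied.

\begin{pseudocode}{sweep}{$G,f,L$}
\item $L(a_s):=L$;
\item \textbf{for each} $v\notin\{s,t\}$ in topological order \textbf{do}
\item \tab \textbf{if} $v$ has degree two \textbf{then} move the entering list to the leaving arc;
\item \tab \textbf{if} $v$ is a merge \textbf{then} $L(a_0):=L(a_1)$ followed by $L(a_2)$;
\item \tab \textbf{if} $v$ is a split \textbf{then}
\item \tab\tab \textbf{if} no prefix of $L(a_0)$ weighs $f(a_1)$ \textbf{then} cut one item in two to create such a prefix;
\item \tab\tab $L(a_1):=$ the prefix of weight $f(a_1)$, and $L(a_2):=$ the rest;
\item \textbf{return} $L(a_t)$;
\end{pseudocode}

Lines 6 and 7 together need one split operation and $O(1)$ operations at the ends of lists. The empty prefix is allowed.

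\begin{figure}[H]
\begin{framed}
\begin{alg}\label{alg:main}
An algorithm for decomposing a flow.
\end{alg}
\begin{compactenum}[]
\item {\it Input:} A binary network $G$ and a flow $f\ne0$.
\item {\it Output:} Weights $\lambda_1,\dots,\lambda_p$, and an integral flow $x$ that encodes paths $P_1,\dots,P_p$.
\item {\bf Step 1.} Run {\it sweep} on $G$, starting from a single item of weight $|f|$. Let $L^*$ be the result.
\item {\bf Step 2.} Run {\it sweep} on the reverse of $G$, with the same branch orders, starting from $L^*$. Record the length $x(a)$ of the list on each arc $a$.
\item {\bf Step 3.} Return $x$ and the weights $\lambda_1,\dots,\lambda_p$ of the list that arrives at $a_s$.
\end{compactenum}
\end{framed}
\end{figure}

The path $P_i$ is read from $x$ alone. Start on $a_s$ with rank $r=i$. On entering a merge by its second branch, add $x(a_1)$ to $r$. At a split, take the first branch if $r\le x(a_1)$; otherwise subtract $x(a_1)$ from $r$ and take the second. Each arc of the binary network takes constant time, and no real number is consulted. Thus the output satisfies {\bf M2}.

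\begin{lem}[Path Decomposition Lemma]\label{lem:correct}
We have $p\le d$, $f=\sum_i\lambda_i\chi_{P_i}$ and $x=\sum_i\chi_{P_i}$. In both sweeps, the list on an arc $a$ has at most $x(a)$ items.
\end{lem}
\begin{proof}
Summing out-degrees shows that $m=n-1+\sigma$, where $\sigma$ is the number of splits. So $\sigma=d-1$. Step 1 begins with one item and adds at most one at each split, and hence $|L^*|\le d$.

Give each arc $a$ its own copy $I(a)$ of the interval $[0,f(a))$. At a vertex of degree two, identify the two intervals. At a vertex of degree three, identify $I(a_1)$ with the initial part of $I(a_0)$, and identify $I(a_2)$, by translation, with the remaining part. At every vertex other than $s$ and $t$, this is a bijection between the points of the entering intervals and those of the leaving intervals. Since $G$ is acyclic, every point lies on exactly one trajectory from $I(a_s)$ to $I(a_t)$.

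In Step 1, the list $L(a)$ divides $I(a)$ into consecutive half-open pieces. Items are cut but never joined. So at each vertex, every piece of a leaving list is a translate of part of a single piece of an entering list. Following a piece of $L^*$ backwards, we see that all its trajectories use the same path. We call this bundle of trajectories a \emph{strand}. On each arc $a$ of its path, a strand occupies an interval whose length is its weight, and this interval lies within one piece of $L(a)$. The strands through $a$ partition $I(a)$. Hence the strands decompose $f$, and $|L(a)|$ is at most the number of strands through $a$.

Order the strands on each arc by position. The strands on a trunk are those of the first branch followed by those of the second, and the former have total weight $f(a_1)$. By induction in reverse topological order, Step 2 cuts no item, and its list on $a$ is the ordered list of strands through $a$. So $p=|L^*|$, and $x(a)$ is the number of strands through $a$. Finally, the rank $r$ used to read $P_i$ is always the position, on the current arc, of the $i$th strand of $a_s$. Thus $P_i$ is the path of that strand.
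\end{proof}

\subsection{Endpoints and Restoring Flows}\label{sec:restore}

A compact network needs the endpoints of its pseudoarcs. The arcs that leave the source of the original network receive consecutive blocks of the list of strands on $a_s$, with lengths given by $x$. The same holds for the arcs entering the original sink and the list on $a_t$. If each item carries its position in $L^*$ through Step 2, we obtain the first and last original arcs of all paths in $O(m)$ further time.

It must also be possible to send new amounts $\mu_1,\dots,\mu_p$ along the pseudoarcs and recover the arc values $\sum_i\mu_i\chi_{P_i}$. For this we run {\it sweep} from the list $\mu_1,\dots,\mu_p$, dividing the list at each split after $x(a_1)$ items. The list on $a$ then consists of the $x(a)$ paths through $a$, and its total weight is the required value.

\section{Analysis of the Algorithm}\label{sec:time}

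For a vertex $v$ of degree three and a flow $y$, let $\beta_y(v)=\min\{y(a_1),y(a_2)\}$. By Lemmas \ref{lem:finger} and \ref{lem:correct}, each of the three sweeps above spends $O(1+\log(1+\beta_x(v)))$ amortized time at $v$. The next lemma charges these costs to the arcs outside a tree.

\begin{lem}[Charging Lemma]\label{lem:charge}
If $y$ is a positive integral flow in a binary network, then
\[ \sum_{v:\,\deg v=3}\log\beta_y(v)\le 2H(y)+2n. \]
\end{lem}
\begin{proof}
For $j\ge1$, let $G_j$ be the subgraph of $\hat G$ formed by the arcs with $y(a)\ge2^j$ and their endpoints. Let $N_j$ and $M_j$ be its numbers of vertices of degree three and degree one. All its other vertices have degree two, so its number of arcs minus its number of vertices is $(N_j-M_j)/2$. The arcs of $T_y$ in $G_j$ form a forest. Thus the number $c_j$ of arcs of $G_j$ outside $T_y$ satisfies
\[ N_j\le 2c_j+M_j. \]

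We sum this over $j$. A vertex is counted in $N_j$ exactly when $\beta_y(v)\ge2^j$, so $\sum_jN_j=\sum_v\lfloor\log\beta_y(v)\rfloor$. In the same way, $\sum_jc_j=\sum_{a\notin T_y}\lfloor\log y(a)\rfloor\le H(y)$.

It remains to bound $\sum_jM_j$. At a vertex of degree two in $\hat G$, including the one formed from $s$ and $t$, both arcs carry the same value, so this vertex is never counted. A vertex of degree three is counted in $M_j$ only if
\[ y(a_0)\ge2^j>\max\{y(a_1),y(a_2)\}\ge y(a_0)/2, \]
and this holds for at most one $j$. Hence $\sum_jM_j\le n$. Removing the floors adds at most $n$ more.
\end{proof}

\begin{thm}\label{thm:upper}
A flow in an acyclic network $G$ can be decomposed into at most $m-n+2$ implicitly represented paths in $O(m+\log\Vol(G))$ time, deterministically, using only additions, subtractions and comparisons on real numbers. Within the same bound we can list the first and last arc of every path, and compute $\sum_i\mu_i\chi_{P_i}$ for any given reals $\mu_i$.
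\end{thm}
\begin{proof}
Correctness was shown in Section \ref{sec:alg}. For the running time, choose one path through each arc, and let $y$ be $x$ plus the incidence vectors of these $m$ paths. Then $y$ is an integral flow with $y(a)\ge x(a)+1$ for all $a$, and $|y|\le d+m\le2m$. By Lemmas \ref{lem:charge} and \ref{lem:vol},
\[ \sum_v\log(1+\beta_x(v))\le\sum_v\log\beta_y(v)\le2H(y)+2n\le2\log\Vol(G)+14m+2n. \]
This bounds the cost of each sweep, and all other work takes $O(m)$ time.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

In this section $G$ is again an arbitrary network. We fix a central flow $x^*$, put $T=T_{x^*}$, and use the coordinates outside $T$.

\subsection{The Flows Covered by Few Paths}

Let $\varepsilon\ge0$. A set $S$ of paths \emph{$\varepsilon$-covers} a flow $f\in\F$ if $f=\sum_{P\in S}\lambda_P\chi_P+r$, where $\lambda_P\ge0$ and $r$ is a flow of value at most $\varepsilon$. Exact decomposition is the case $\varepsilon=0$. Since $|f|\le1$, paths that carry all but an $\varepsilon$ fraction of $f$ also $\varepsilon$-cover it. For $K\ge1$, define
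\[ \ell=\log(2+K/d),\qquad
\Lambda(K,\varepsilon)=\sum_{a\notin T}\log\min\Bigl\{\sqrt{x^*(a)/\ell},\ 1/\varepsilon\Bigr\}, \]
where $1/0=\infty$.

\begin{lem}[Covering Lemma]\label{lem:cover}
A set $S$ of at most $K$ paths $\varepsilon$-covers at most a $2^{12m-\Lambda(K,\varepsilon)}$ fraction of $\F$, by volume.
\end{lem}
\begin{proof}
Let $\|z\|^2=\sum_{a\notin T}z(a)^2/x^*(a)$. The entries of $\chi_P$ equal their own squares, so (\ref{eq:central}) gives $\|\chi_P\|\le1$ for every path $P$.

We first construct a set $N$ of at most $2^{6d}$ points with the following property. For every $g=\sum_{P\in S}\lambda_P\chi_P$ with $\lambda_P\ge0$ and $\sum_P\lambda_P\le1$, some $y\in N$ satisfies
\begin{equation}\label{eq:net}
\|g-y\|^2\le\ell/d.
\end{equation}
If $\ell>d$, then $N=\{0\}$ will do, because $\|g\|\le1$. Otherwise let $j=\lceil d/\ell\rceil\le2d/\ell$. Let $N$ consist of all averages of $j$ vectors from $\{0\}\cup\{\chi_P:P\in S\}$, with repetition allowed. Since $\ell\ge1$,
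\[ |N|\le\binom{|S|+j}{j}\le\bigl(e(1+K\ell/d)\bigr)^j\le(e\ell2^\ell)^j\le2^{3\ell j}\le2^{6d}. \]
Given $g$, let $Y$ be a random vector that equals $\chi_P$ with probability $\lambda_P$, and $0$ with the remaining probability. Its mean is $g$, and $\|Y\|\le1$. The average $\bar Y$ of $j$ independent copies lies in $N$ and satisfies
\[ \mathbb{E}\|\bar Y-g\|^2=\frac{\mathbb{E}\|Y\|^2-\|g\|^2}{j}\le\frac1j\le\frac{\ell}{d}. \]
This proves (\ref{eq:net}).

Now suppose that $S$ $\varepsilon$-covers $f$. Write $f=g+r$ accordingly, and choose $y\in N$ as in (\ref{eq:net}). Put $b(a)=\max\{\sqrt{\ell x^*(a)},\,\varepsilon x^*(a)\}$. By the Cauchy--Schwarz inequality,
\[ \sum_{a\notin T}\frac{|g(a)-y(a)|}{b(a)}\le\sqrt{d/\ell}\;\|g-y\|\le1. \]
We also have $\sum_{a\notin T}r(a)/b(a)\le1$. For $\varepsilon>0$ this follows from (\ref{eq:value}), and for $\varepsilon=0$ we have $r=0$. Hence $f$ lies in the cross-polytope
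\[ \Bigl\{z:\sum_{a\notin T}|z(a)-y(a)|/b(a)\le2\Bigr\}, \]
whose volume is $4^d\prod_{a\notin T}b(a)/d!$. There are at most $2^{6d}$ choices of $y$. By Lemma \ref{lem:central}, the volume of $\F$ is at least $2^{-4m}\prod_{a\notin T}x^*(a)/d!$. The covered fraction is therefore at most
\[ 2^{8d+4m}\prod_{a\notin T}\frac{b(a)}{x^*(a)}\le2^{12m-\Lambda(K,\varepsilon)}.\qedhere \]
\end{proof}

Every flow of value one has norm at most one, by convexity. So the lemma remains true if $S$ consists of arbitrary unit flows. Letting a pseudoarc stand for a mixture of paths does not help, provided that the mixture is determined by the discrete state.

\subsection{Bound on Tests \& Running Time}

\begin{thm}\label{thm:tests}
Run any algorithm in the model of Section \ref{sec:model} on a uniformly random $f\in\F$. The probability that it stops after at most $q$ tests, with at most $K$ paths that $\varepsilon$-cover $f$, is at most $2^{q+12m-\Lambda(K,\varepsilon)}$.
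\end{thm}
\begin{proof}
Fix the random choices of the algorithm. Its decision tree has at most $2^q$ leaves of depth at most $q$. Apply Lemma \ref{lem:cover} to those that carry at most $K$ paths, add the bounds, and average over the random choices.
\end{proof}

When we count time, no limit on the number of paths is needed, because writing their weights takes time.

\begin{thm}[Universal Optimality]\label{thm:universal}
Let $G$ be any acyclic network, and consider any algorithm for $G$ in the model of Section \ref{sec:model}.
\begin{compactenum}[\upshape(a)]
\item On a uniformly random $f\in\F$, it returns a decomposition within $\tau=\frac13\log\Vol(G)-9m$ steps with probability at most $2^{-m}$.
\item If it decomposes each integral flow of value at most $m^2$ with probability at least $2/3$, then its expected time on some such flow is $\Omega(m+\log\Vol(G))$. The implied constant is absolute.
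\end{compactenum}
\end{thm}
\begin{proof}
If $\tau<1$, both parts follow from the $m$ steps spent reading the input. So let $\tau\ge1$.

(a) Within $\tau$ steps the algorithm makes at most $\tau$ tests and returns at most $K=\tau$ paths. We have $\log\ell\le\ell\le1+\tau/d$. By Lemma \ref{lem:central},
\[ \Lambda(\tau,0)=\tfrac12H(x^*)-\tfrac d2\log\ell\ge\tfrac12\log\Vol(G)-\tfrac12(m+\tau). \]
The exponent in Theorem \ref{thm:tests} is thus at most $\frac32\tau+\frac{25}2m-\frac12\log\Vol(G)=-m$.

(b) For $f\in\F$, decompose $m^2f$ into at most $m$ paths as in Theorem \ref{thm:upper}, and round every weight down. This gives an integral flow $g$ of value at most $m^2$, which is a Borel function of $f$. The difference $f-g/m^2$ is a flow of value at most $1/m$. So any paths that decompose $g$ will $(1/m)$-cover $f$.

A test on $g$ is a test on $f$, so Theorem \ref{thm:tests} applies to the algorithm run on $g$. Since $x^*(a)\le m$, we have $\Lambda(\tau,1/m)=\Lambda(\tau,0)$. As in (a), for uniformly random $f$ the algorithm decomposes $g$ within $\tau$ steps with probability at most $2^{-m}\le1/2$. It succeeds with probability at least $2/3$, so it takes more than $\tau$ steps with probability at least $1/6$. Its expected time on some $g$ is therefore at least $\max\{m,\tau/6\}=\Omega(m+\log\Vol(G))$.
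\end{proof}

\section{Sparse and Dense Networks}\label{sec:worst}

We now express the bound in the usual parameters. The \emph{depth} of a network is the largest number of arcs on a path.

\begin{lem}\label{lem:volupper}
If $G$ has depth $D$, then $\log\Vol(G)\le m\log D$. If $G$ is simple, then $\log\Vol(G)\le m\log(en^2/m)$.
\end{lem}
\begin{proof}
Since $x^*\ge1$, Lemma \ref{lem:central} gives $\log\Vol(G)\le\sum_{a\in A}\log x^*(a)$. Decomposing $x^*$ into paths shows that $\sum_ax^*(a)\le mD$, and the first claim follows by concavity.

For the second, number the vertices topologically, and let the \emph{span} of an arc $a=(i,j)$ be $\sigma(a)=j-i$. The spans along a path sum to at most $n$, so $\sum_ax^*(a)\sigma(a)\le mn$. By concavity, $\sum_a\log(x^*(a)\sigma(a))\le m\log n$. A simple network has at most $n$ arcs of each span, so the $i$th smallest span is at least $i/n$. Hence $\sum_a\log\sigma(a)\ge\log(m!/n^m)\ge m\log(m/(en))$. Subtracting proves the claim.
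\end{proof}

Layered networks show that both bounds have the right order. For $h\ge2$ and $w\ge k\ge2$, let $G(h,w,k)$ have $h$ layers of $w$ vertices, with consecutive layers joined by $k$-regular simple bipartite graphs. Join $s$ to the whole first layer, and the whole last layer to $t$. This network has depth $h+1$ and $m'=(h-1)wk+2w$ arcs, and
\[ d=(h-1)w(k-1)+w\ge m'/2. \]
Put $m'/w$ on the arcs at $s$ and $t$, and $m'/(wk)$ on all others. This is a flow of value $m'$ satisfying (\ref{eq:central}), so it is central, and it is at least $h-1$ on every arc. By Lemma \ref{lem:central}, the logarithm of the volume is at least $(m'/2)\log(h-1)-4m'$.

\begin{thm}\label{thm:worst}
Let $n\le m\le n^2/2$ and $\rho=n^2/m$. Consider simple acyclic networks with at most $n$ vertices and $m$ arcs, in the model of Section \ref{sec:model}.
\begin{compactenum}[\upshape(a)]
\item The worst-case time to decompose a flow is $\Theta(m\log\rho)$, with or without randomization.
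\item If $\rho\ge72$, one such network, with maximum degree $O(m/n)$, has the following property for all $0<\gamma\le1$. On a uniformly random $f\in\F$, an algorithm making at most $\frac{\gamma}{16}m\log\rho-17m$ tests has probability at most $2^{-m}$ of finding $m2^{\rho^{1-\gamma}}$ or fewer paths that $\rho^{-\gamma}$-cover $f$.
\end{compactenum}
\end{thm}
\begin{proof}
The upper bound in (a) follows from Theorem \ref{thm:upper} and Lemma \ref{lem:volupper}, since $m\log(en^2/m)$ increases with $n$, and with $m$ for $m\le n^2$. If $\rho<72$, the lower bound is the cost of reading a network with $\Omega(m)$ arcs.

Let $\rho\ge72$, and take $G(h,k,k)$ with $k=\lceil m/n\rceil+1$ and $h=\lfloor m/(2k^2)\rfloor$. Then $2\le k\le3m/n$, so $m/(2k^2)\ge\rho/18\ge4$ and $h-1\ge\rho/36$. The network has $hk+2\le n/2+2\le n$ vertices and maximum degree $2k$. Its number of arcs satisfies
\[ m/4\le(h-1)k^2\le m'\le hk^2\le m/2, \]
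so $d\ge m/8$. The logarithm of its volume is at least $(m/8)\log\rho-O(m)$, and Theorem \ref{thm:universal} completes (a).

For (b), let $K=m2^{\rho^{1-\gamma}}$ and $\varepsilon=\rho^{-\gamma}$. Then $\ell\le\rho^{1-\gamma}+4\le5\rho^{1-\gamma}$, so the central flow above has $x^*(a)/\ell\ge\rho^\gamma/180$ on every arc. Each term of $\Lambda(K,\varepsilon)$ is therefore at least $\frac\gamma2\log\rho-4$, and $\Lambda(K,\varepsilon)\ge\frac{\gamma}{16}m\log\rho-4m$. Now apply Theorem \ref{thm:tests}.
\end{proof}

For $m=n$, part (b) gives $\Omega(m\log n)$ tests for every fixed $\gamma$, even with $2^{n^{1-\gamma}}$ paths and a loss of $n^{-\gamma}$. The limit on the number of paths cannot be raised to $2^n$, since the set of all paths covers every flow without any test.

Finally, we turn to networks with capacities $c\ge0$. A flow $f\le c$ is \emph{blocking} if every path contains an arc with $f(a)=c(a)$. Every maximum flow is blocking.

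\begin{corr}\label{cor:block}
In the model of Section \ref{sec:model}, finding a blocking flow or a maximum flow as a set of weighted paths takes $\Omega(m+\log\Vol(G))$ time on every acyclic network $G$. For $n\le m\le n^2/2$, the worst-case time to find a blocking flow in this form, over simple acyclic networks, is $\Theta(m\log(n^2/m))$.
\end{corr}
\begin{proof}
Let the capacity vector $c$ be a flow. If $f\le c$ is a flow, then so is $c-f$, and if $c-f\ne0$ then it is positive along some path. So $c$ is the only blocking flow, and the algorithm must decompose it. The lower bounds now follow from Theorems \ref{thm:universal} and \ref{thm:worst}. For the upper bound, Goldberg and Tarjan \cite{gold90} find the arc values of a blocking flow in an acyclic network in $O(m\log(n^2/m))$ time. We decompose this flow by Theorem \ref{thm:worst}(a).
\end{proof}

\section{Conclusion}

When the compact network has the two vertices $s$ and $t$, the pseudoarc construction of \cite{mehta13} transfers capacity along paths until no path remains. It thus produces a blocking flow as a set of paths. By Corollary \ref{cor:block} and the networks of Theorem \ref{thm:worst}, this takes $\Omega(m\log n)$ time in our model on bounded-degree networks, whatever data structure is used and whatever paths are chosen. On simple acyclic networks, the logarithmic factor can be replaced by $\log(n^2/m)$ and by nothing of smaller order.

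Three questions remain. We do not know whether a blocking flow for arbitrary capacities can be found in $O(m+\log\Vol(G))$ time, which would make Corollary \ref{cor:block} tight on every network. We do not know what replaces $\Vol(G)$ for flows with cycles. Finally, our bound leaves room for a linear-time compaction method that finds the endpoints and capacities of its pseudoarcs without ever fixing their paths.

\begin{thebibliography}{99}

\bibitem{barany88}
I.~B\'ar\'any and Z.~F\"uredi, \emph{Approximation of the sphere by polytopes having few vertices}, Proc. Amer. Math. Soc. \textbf{102} (1988), 651--659.

\bibitem{barv24}
A.~Barvinok and M.~Rudelson, \emph{A quick estimate for the volume of a polyhedron}, Israel J. Math. (2024).

\bibitem{cac23}
M.~C\'aceres, \emph{Minimum chain cover in almost linear time}, ICALP, 2023.

\bibitem{carl88}
B.~Carl and A.~Pajor, \emph{Gelfand numbers of operators with values in a Hilbert space}, Invent. Math. \textbf{94} (1988), 479--504.

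\bibitem{dkk12}
V.~I. Danilov, A.~V. Karzanov, and G.~A. Koshevoy, \emph{Coherent fans in the space of flows in framed graphs}, FPSAC, 2012.

\bibitem{ford62}
L.~R. Ford and D.~R. Fulkerson, \emph{Flows in networks}, Princeton University Press, 1962.

\bibitem{galil80}
Z.~Galil and A.~Naamad, \emph{An $O(EV\log^2V)$ algorithm for the maximal flow problem}, J. Comput. Syst. Sci. \textbf{21} (1980), 203--217.

\bibitem{gold90}
A.~V. Goldberg and R.~E. Tarjan, \emph{Finding minimum-cost circulations by successive approximation}, Math. Oper. Res. \textbf{15} (1990), 430--466.

\bibitem{haeup24}
B.~Haeupler, R.~Hlad\'ik, V.~Rozho\v{n}, R.~E. Tarjan, and J.~T\v{e}tek, \emph{Universal optimality of Dijkstra via beyond-worst-case heaps}, FOCS, 2024.

\bibitem{haiman91}
M.~Haiman, \emph{A simple and relatively efficient triangulation of the $n$-cube}, Discrete Comput. Geom. \textbf{6} (1991), 287--289.

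\bibitem{hinze06}
R.~Hinze and R.~Paterson, \emph{Finger trees: a simple general-purpose data structure}, J. Funct. Program. \textbf{16} (2006), 197--217.

\bibitem{itai79}
A.~Itai and Y.~Shiloach, \emph{Maximum flow in planar networks}, SIAM J. Comput. \textbf{8} (1979), 135--150.

\bibitem{kahn95}
J.~Kahn and J.~H. Kim, \emph{Entropy and sorting}, J. Comput. Syst. Sci. \textbf{51} (1995), 390--399.

\bibitem{mehta13}
R.~Mehta, \emph{A new push-relabel algorithm for sparse networks}, arXiv:1310.7840, 2013.

\bibitem{mesz19}
K.~M\'esz\'aros, A.~H. Morales, and J.~Striker, \emph{On flow polytopes, order polytopes, and certain faces of the alternating sign matrix polytope}, Discrete Comput. Geom. \textbf{62} (2019), 128--163.

\bibitem{orlin13}
J.~B. Orlin, \emph{Max flows in $O(nm)$ time, or better}, STOC, 2013, pp.~765--774.

\bibitem{pat06}
M.~P\v{a}tra\c{s}cu and E.~D. Demaine, \emph{Logarithmic lower bounds in the cell-probe model}, SIAM J. Comput. \textbf{35} (2006), 932--963.

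\bibitem{pisier81}
G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.

\bibitem{shep74}
G.~C. Shephard, \emph{Combinatorial properties of associated zonotopes}, Canad. J. Math. \textbf{26} (1974), 302--321.

\bibitem{sleat83}
D.~D. Sleator and R.~E. Tarjan, \emph{A data structure for dynamic trees}, J. Comput. Syst. Sci. \textbf{26} (1983), 362--391.

\end{thebibliography}

\appendix

\section{Transforming Networks into Binary Networks}\label{app:binary}

Add a new source with one arc into $s$, and a new sink with one arc from $t$. Consider an old vertex that now has $i$ entering and $j$ leaving arcs, where $i+j>3$. Replace it by a directed chain of $i-1$ merges followed by $j-1$ splits. Attach the entering arcs to the merges and the leaving arcs to the splits, so that every new vertex has degree three. If $i=1$, the entering arc goes to the first split, and if $j=1$, the leaving arc starts at the last merge. Call the result $G'$.

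\begin{lem}
$G'$ is a binary network with at most $3m$ arcs, and it can be built in $O(m)$ time. Restriction to the old arcs is a bijection on paths and a value-preserving bijection on flows. Moreover, $G$ and $G'$ have the same $d$, and $\Vol(G')=\Vol(G)$.
\end{lem}
\begin{proof}
The sums $i+j$ total $2m+2$ over the $n$ old vertices, and each vertex contributes at most $i+j-2$ chain arcs. So there are at most $2+(2m+2-2n)\le2m$ new arcs.

Within a chain, each entering arc reaches each leaving arc in exactly one way, which gives the bijection on paths. A signed flow of $G$ extends uniquely to $G'$, in $O(m)$ additions, and every new arc carries a sum of old arc values. The extension therefore preserves both nonnegativity and value.

The new arcs form a forest in $\hat{G'}$, and contracting them gives $\hat G$. Adding them to a tree of $\hat G$ thus gives a tree of $\hat{G'}$ with the same arcs outside it. In these common coordinates, the two networks have the same set $\F$.
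\end{proof}

\end{document}
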